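# A Short Proof of the Capacity Bounds for Vector Symbolic Architectures

Claude

*Autonomous unpublished manuscript*

**Abstract.** A vector symbolic architecture (VSA) stores structured data in a single high-dimensional vector, built from random vectors by adding, multiplying and rotating. Clarkson, Ubaru and Yang bounded the dimension needed for such an encoding to be reliable. Their central result is that the MAP-I architecture has the Johnson–Lindenstrauss (JL) property for sets, for sequences, and for bundles of $k$-wise bindings.

We prove all of these cases with one argument of about a page. It uses the inequalities of Hölder, Minkowski and Markov, and quotes no concentration theorem. The bounds also improve: for bindings the dimension no longer depends on the size of the bundle, and for sequences a quadratic factor becomes linear. We add brief proofs of their dimension bounds for Hopfield±, MAP-B and Bloom filters.

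## 1 Introduction

In *hyperdimensional computing*, each symbol receives a random *atomic vector*, and compound objects are encoded by arithmetic on these vectors. Questions about the objects, such as the size of the intersection of two sets, are answered from norms and dot products. The *capacity* problem asks how large the dimension $m$ must be for the answers to be accurate with probability $1-\delta$.

Clarkson, Ubaru and Yang [CUY] studied this problem for several architectures. Their paper has no single designated main theorem. We take it to be the JL property of MAP-I: Theorem 12 and Corollary 13 for bindings, and Theorems 9 and 10 for sequences. All numbers and comparisons refer to the arXiv version.

### 1.1 Background on VSAs

The atomic vectors of MAP-I are independent and uniform in $\{\pm1\}^m$. There are three operations.

- **Bundling** adds vectors, and encodes a set.
- **Binding** multiplies vectors coordinate by coordinate, and encodes an association.
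- **Rotation** shifts coordinates cyclically, and encodes a position in a sequence.

MAP-B also rounds each bundle to its vector of signs. Bloom filters use sparse nonnegative atomic vectors.

### 1.2 Overview of Contributions and Related Work

Binding makes the columns of the encoding matrix dependent, and rotation makes its rows dependent. Our proof needs one fact about each operation:

- Binding $k$ vectors makes every coordinate a polynomial of degree $k$ in the underlying signs.
- Using each symbol with at most $K$ rotations makes every sign occur in at most $K$ coordinates.

Each fact is exploited by a short induction that removes one sign at a time. Markov's inequality then finishes the proof.

#### 1.2.1 Connections to the Broader Literature

The two inductions are classical. They give Bonami's inequality for even moments [Bon; O'D, Ch. 9] and Finner's extension of Hölder's inequality [Fin]. The second fact above is the *read-$K$* condition of Gavinsky, Lovett, Saks and Srinivasan [GLSS], whose tail bound is for indicator variables.

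Treating one large summand as a separate event goes back to Fuk and Nagaev [FN]. Our cutoff and exponential weight are like those used for independent sums by Bakhshizadeh, Maleki and de la Peña [BMP]. Replacing an exponential by a quadratic-type expression with known mean is familiar from Catoni [Cat]. What we add is the read-$K$ view of rotations, and an arrangement of these ideas that handles every MAP-I encoding at once.

The closest earlier results concern Khatri–Rao sketches, which correspond to binding symbols from $k$ disjoint alphabets with no rotations. Ahle and Knudsen [AK] obtain the dimension $O(\varepsilon^{-2}\log(1/\delta)+\varepsilon^{-1}\log^k(1/\delta))$ for fixed $k$, using Latała's moment theorem, and show that it is tight. Our bound has the same order. Beretta and Musco [BM] give a simple proof of a subspace embedding theorem for these sketches. They derive a tail bound, truncate, estimate the resulting bias, apply a Chernoff bound, and solve an implicit inequality for $m$.

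With Bonami's inequality, either method would extend to general bindings, but both rely on independent rows. The proof below allows dependent rows. It imports no bound for sums, and has no bias to estimate and no implicit inequality to solve.

#### 1.2.2 Other Analyses of VSA Capacity

Thomas, Dasgupta and Rosing [TDR] analyze VSAs through the incoherence of the atomic vectors.

For bindings, [CUY] use an induction over hypergraphs and a form of McDiarmid's inequality with an exceptional event. They then apply Bernstein's inequality to a clipped function and correct for the shift in its mean. For sequences they give two further arguments, both built on the JL lemma: a partition of the rows, and a decomposition of the input combined with McDiarmid's inequality. Sections 3 and 4 below replace all of this, including the JL lemma itself.

## 2 Technical Overview and Statements of Results

**Notation and Terminology.**

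- $S\in\{\pm1\}^{m\times d}$ has independent uniform entries, called *signs*. Its columns are $S_{*a}$, and $\bar S=S/\sqrt m$.
- $R$ is the rotation $(Rx)_i=x_{i+1}$, with indices modulo $m$, and $S_{R,L}=[S\;\;RS\;\cdots\;R^{L-1}S]$.
- The columns of $S^{\odot k}$ are the coordinatewise products of $k$ distinct columns of $S$. A bar always denotes division by $\sqrt m$.
- $\|v\|$ is the Euclidean norm, and $\|X\|_{L^q}=(\mathbb E|X|^q)^{1/q}$.
- Logarithms are natural, and $\delta\in(0,1)$. Inside $O(\cdot)$ we take $\delta\le1/2$.

We assume $L\le m$ throughout. This is implicit in [CUY], and some such condition is necessary: one symbol placed at positions $0$ and $m$ has an encoding of squared norm $4$ instead of $2$.

### 2.1 Analysis of MAP-I

**Definition 1.** A *term* is a nonempty set $T\subseteq\{0,\dots,L-1\}\times[d]$. Its vector is the coordinatewise product of the vectors $R^jS_{*a}$ with $(j,a)\in T$. An *encoding matrix* $P$ has as its columns the vectors of distinct terms, divided by $\sqrt m$.

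We say that $P$ has *order* $k$ if each of its terms has at most $k$ elements. It has *multiplicity* $K$ if, for each symbol $a$, at most $K$ different pairs $(j,a)$ occur in its terms.

**Theorem 2 (Main theorem).** *Let $P$ be an encoding matrix of order $k$ and multiplicity $K$. Let $\varepsilon\in(0,1]$ and $\ell=\log(3K/\delta)$. If*
$$m\ \ge\ 300^k\,K\,\max\{\varepsilon^{-2}\ell,\ \varepsilon^{-1}\ell^k\},$$
*then every fixed real vector $v$ satisfies*
$$\Pr\Big[\,\big|\|Pv\|^2-\|v\|^2\big|>\varepsilon\|v\|^2\Big]\le\delta .$$

We have not optimized the constant. The JL statements of [CUY] are special cases.

**Corollary 3.** *The conclusion of Theorem 2 holds for:*

1. *$P=\bar S$, with $m=O(\varepsilon^{-2}\log(1/\delta))$.*
2. *$P=\bar S_{R,L}$, with $m=O(K\varepsilon^{-2}\log(K/\delta))$, if each symbol has a nonzero coefficient in at most $K$ blocks of $v=[v_{(0)}\cdots v_{(L-1)}]$. One may always take $K=L$.*
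3. *$P=\bar S^{\odot k}$, with $m=O\big(300^k(\varepsilon^{-2}\log(3/\delta)+\varepsilon^{-1}\log^k(3/\delta))\big)$.*

Since $v$ may be any real vector, dot products, and hence intersection sizes, are preserved too.

**Corollary 4.** *Under the hypotheses of Theorem 2, fixed vectors $v,w$ satisfy $|(Pv)^\top Pw-v^\top w|\le\varepsilon\|v\|\|w\|$ with failure probability at most $2\delta$.*

**Roadmap for Proofs.** Section 3 contains the two inductions, and Section 4 proves Theorem 2 and its corollaries. The main theorem depends on nothing else in the paper.

### 2.2 Hopfield± and MAP-B

The same two inductions handle two more architectures. Hopfield± stores a randomly signed sum of outer products.

**Theorem 5.** *Let $V$ be a fixed diagonal matrix, and let $D$ be diagonal with independent signs, independent of $S$. If $m\ge24\varepsilon^{-1}\lceil\log(1/\delta)\rceil^2$, then $\|\bar SVD\bar S^\top\|_F^2=(1\pm\varepsilon)\|V\|_F^2$ with failure probability at most $\delta$.*

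MAP-B rounds a bundle to signs, breaking ties with fresh signs. A *key–value bundle* is a set of bound pairs in which no key is also a value and no key is repeated.

**Theorem 6.** *Let $Q\in\{\pm1\}^{m\times N}$ be $S$, $S_{R,L}$ or $S^{\odot2}$, and set $K=1$, $L$ or $1$ respectively. Let $v\in\{0,1\}^N$ have $n\ge1$ ones, and in the third case let it describe a key–value bundle. Put $x=\operatorname{sign}(Qv)$, and suppose*
$$\sqrt{2Km\log(N/\delta)}\ \le\ \tau\ \le\ m/(6\sqrt n).$$
*Then, with failure probability at most $\delta$, the indices $j$ with $x^\top Q_{*j}\ge\tau$ are exactly those with $v_j=1$. Such a $\tau$ exists once $m\ge72Kn\log(N/\delta)$.*

**Roadmap for Proofs.** Both theorems are proved in Section 5.

### 2.3 Bloom Filters

Each symbol throws $s$ independent uniform balls into $m\ge2$ bins, and $B_{ia}$ counts the balls of symbol $a$ in bin $i$. Write $\wedge$ for the coordinatewise minimum. For $v,w\in\mathbb Z_{\ge0}^d$, put
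$$n=\|v\wedge w\|_1,\qquad n_v=\|v\|_1-n,\qquad n_w=\|w\|_1-n,$$
and order the two vectors so that $n_v\le n_w$. The estimator of [CUY] is $h(z)=\frac{\log(1-z/m)}{s\log(1-1/m)}$.

**Theorem 7.** *For $\varepsilon>0$, each of the following holds with failure probability at most $\delta$.*

1. *If $v,w\in\{0,1\}^d$, $s\ge5\varepsilon^{-1}\log(1/\delta)$ and $m\ge8s\varepsilon^{-1}(n^2+n_vn_w)+2s(n+n_v)$, then $z=(1\wedge Bv)^\top(1\wedge Bw)$ satisfies $|h(z)-n|\le\varepsilon$.*
2. *If $s\ge6\|v-w\|_\infty\,\varepsilon^{-1}\log(1/\delta)$ and $m\ge2s\varepsilon^{-1}n_vn_w$, then $\frac1s\|Bv\wedge Bw\|_1-n\in[0,\varepsilon)$.*

**Roadmap for Proofs.** Section 6 proves both parts by counting collisions.

### 2.4 Summary of Contributions

The table compares the dimensions for the linear encodings, up to absolute constants.

| Encoding | In [CUY] | Their bound | This paper |
|---|---|---|---|
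| Sets | Lem. 3 | $\varepsilon^{-2}\log\frac1\delta$ | the same |
| Sequences | Thm. 9 | $L^2\varepsilon^{-2}\log\frac L\delta$ | $L\varepsilon^{-2}\log\frac L\delta$ |
| Sequences of sets | Thm. 10 | $K^2\varepsilon^{-2}\log\frac K{\varepsilon\delta}$ | $K\varepsilon^{-2}\log\frac K\delta$ |
| Bound pairs | Thm. 12 | $\varepsilon^{-2}\log^3\frac{\Vert v\Vert_1}{\varepsilon\delta}$ | $\varepsilon^{-2}\log\frac1\delta+\varepsilon^{-1}\log^2\frac1\delta$ |
| $k$-wise bindings | Cor. 13 | $C^{k\log k}\varepsilon^{-2}\log^{k+1}\frac{k\Vert v\Vert_1}{\varepsilon\delta}$ | $300^k(\varepsilon^{-2}\log\frac3\delta+\varepsilon^{-1}\log^k\frac3\delta)$ |
| Hopfield± | Thm. 15 | $\varepsilon^{-1}\log^2\frac d\delta$ | $\varepsilon^{-1}\log^2\frac1\delta$ |

Theorems 6 and 7 recover the dimensions in the nonlinear rows of Table 3 of [CUY]. For MAP-B sequences our test differs from theirs: it queries the rotated column, and its threshold has an extra factor of order $\sqrt L$. For Counting Bloom filters we take integer weights, as their table does. We do not revisit classical Hopfield retrieval, their other MAP-B lemmas, or the sketches they quote from other papers.

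## 3 Preliminaries: Two Inductions

Both lemmas concern functions of finitely many independent signs $\xi_1,\xi_2,\dots$

**Lemma 8 (Bonami).** *If $f=\sum_Tc_T\prod_{a\in T}\xi_a$ and $q\ge1$ is an integer, then*
$$\|f\|_{L^{2q}}^2\le\sum_T(2q-1)^{|T|}c_T^2 .$$

*Proof.* We induct on the number of signs. For constant $f$ there is equality. Otherwise write $f=g+\xi h$, where $g$ and $h$ do not involve the sign $\xi$. We have
$$\binom{2q}{2j}=\binom qj\prod_{t=1}^j\frac{2q-2t+1}{2t-1}\le\binom qj(2q-1)^j .$$
Odd powers of $\xi$ have mean zero, so
$$\mathbb Ef^{2q}=\sum_{j=0}^q\binom{2q}{2j}\mathbb E\big[g^{2q-2j}h^{2j}\big]\le\mathbb E\big(g^2+(2q-1)h^2\big)^q .$$
The triangle inequality in $L^q$ gives $\|f\|_{L^{2q}}^2\le\|g\|_{L^{2q}}^2+(2q-1)\|h\|_{L^{2q}}^2$. Apply the inductive hypothesis to $g$ and $h$. ∎

**Lemma 9 (Finner).** *If $g_1,\dots,g_m\ge0$ and each sign occurs in at most $K$ of these functions, then*
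$$\mathbb E\prod_ig_i^{1/K}\le\prod_i(\mathbb Eg_i)^{1/K}.$$

*Proof.* Let $\mathbb E_\xi$ denote the average over one sign $\xi$. Apply Hölder's inequality to the factors that involve $\xi$, padded with ones to make exactly $K$ factors. This gives $\mathbb E_\xi\prod_ig_i^{1/K}\le\prod_i(\mathbb E_\xi g_i)^{1/K}$. The functions $\mathbb E_\xi g_i$ satisfy the same hypothesis with one sign fewer. Repeat until no signs remain. ∎

## 4 Analysis of MAP-I

### 4.1 Proof of Theorem 2

Assume $\|v\|=1$, and let
$$y_i=\sqrt m\,(Pv)_i=\sum_Tv_T\prod_{(j,a)\in T}S_{i+j,a},\qquad Z_i=y_i^2-1 .$$
Because $L\le m$, distinct terms give distinct multilinear monomials, so $\mathbb EZ_i=0$. The sign $S_{t,a}$ occurs in $Z_i$ only if $i\equiv t-j \pmod m$ for a pair $(j,a)$ in use. Hence it occurs in at most $K$ of the $Z_i$. We must show that $\Pr[\,|\sum_iZ_i|>\varepsilon m]\le\delta$.

**One expectation.** Lemma 8 gives $\|Z_i\|_{L^q}\le(2q-1)^k+1\le(2q)^k$. For an integer $r\ge0$, take $q=\lceil2+r/k\rceil$. Using $r^r\le e^rr!$, with $0^0=1$, we get
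$$\mathbb E|Z_i|^{2+r/k}\le(2q)^{2k+r}\le(6+2r/k)^{2k}(8r)^r\le36^ke^{2r/3}(8e)^r\,r!\le36^k\,50^r\,r! .$$
Divide by $100^rr!$ and sum over $r$. This shows that
$$W_i:=Z_i^2\exp\big(|Z_i|^{1/k}/100\big)\qquad\text{satisfies}\qquad\mathbb EW_i\le A:=2\cdot36^k .$$

Set $b=\varepsilon m/K$ and $\theta=2\ell/b$. Note that $\ell>1$. The hypothesis on $m$ gives
$$\varepsilon b\ge4A\ell\qquad\text{and}\qquad b^{1/k}\ge200\ell .\tag{1}$$

**Some $|Z_i|$ exceeds $b$.** In this case $\sum_iW_i\ge b^2e^{2\ell}$, by (1). By Markov's inequality, the probability of this case is at most
$$\frac{mA}{b^2}e^{-2\ell}=\frac{KA}{\varepsilon b}e^{-2\ell}\le Ke^{-\ell}.$$

**No $|Z_i|$ exceeds $b$.** Fix $\sigma\in\{\pm1\}$, and define on the whole probability space
$$g_i=1+\sigma\theta Z_i+\theta^2W_i .$$
This is positive because $W_i\ge Z_i^2$, and $\mathbb Eg_i\le1+A\theta^2\le e^{A\theta^2}$. By Lemma 9 and (1),
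$$\mathbb E\prod_ig_i^{1/K}\le\exp\Big(\frac{A\theta^2m}{K}\Big)=\exp\Big(\frac{4A\ell^2}{\varepsilon b}\Big)\le e^{\ell}.\tag{2}$$
When $|Z_i|\le b$, (1) gives
$$\theta|Z_i|\le2\ell\,(|Z_i|/b)^{1/k}\le|Z_i|^{1/k}/100,$$
and the inequality $e^u\le1+u+u^2e^{|u|}$ then shows that $g_i\ge e^{\sigma\theta Z_i}$.

So if all $|Z_i|\le b$ and $\sigma\sum_iZ_i>\varepsilon m$, then $\prod_ig_i^{1/K}\ge e^{\theta b}=e^{2\ell}$. By (2) and Markov's inequality, this event has probability at most $e^{-\ell}$.

Adding the first case and the two choices of $\sigma$, the failure probability is at most $(K+2)e^{-\ell}\le\delta$. ∎

### 4.2 Bundles, Sequences and Bindings

*Proof of Corollary 3.* The matrix $\bar S$ has order $1$ and multiplicity $1$. The matrix $\bar S^{\odot k}$ has order $k$ and multiplicity $1$. The matrix $\bar S_{R,L}$ has order $1$, and it has multiplicity $K$ once the columns with zero coefficient are deleted. ∎

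To compare with Theorem 12 and Corollary 13 of [CUY], let $k\ge2$, let $v$ be a nonzero binary vector, and put $\Lambda=\log(k\|v\|_1/(\varepsilon\delta))$. Then $1\le\log(3/\delta)\le2\Lambda$. The dimension we require is therefore at most $2\cdot600^k\varepsilon^{-2}\Lambda^{k+1}$, which is within their bounds.

*Proof of Corollary 4.* Scale $v$ and $w$ to unit length, and apply Theorem 2 to $v+w$ and $v-w$. By the identity $4x^\top y=\|x+y\|^2-\|x-y\|^2$, the error is at most $\frac\varepsilon4(\|v+w\|^2+\|v-w\|^2)=\varepsilon$. ∎

Two further statements of [CUY] follow.

- **Exact intersections (their Theorem 6).** Given $M$ pairs of binary vectors with $\|v\|_1\|w\|_1\le N$, take $\varepsilon=1/(3\sqrt N)$ and a union bound. For $m=O(N\log(M/\delta))$, rounding $(\bar Sv)^\top\bar Sw$ recovers every intersection size. The same argument applies to any matrix with the JL property.
- **The first inequality of their Theorem 9.** Apply Corollary 4 to each pair of blocks $j\le j'$, where the multiplicity is at most $2$, and sum. For $m\ge600\varepsilon^{-2}\log(6/\delta)$, with failure probability at most $2L^2\delta$,
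$$\big|\|\bar S_{R,L}v\|^2-\|v\|^2\big|\le\varepsilon\Big(\sum_j\|v_{(j)}\|\Big)^2\le L\varepsilon\|v\|^2 .$$

## 5 Analysis of Hopfield± and MAP-B

*Proof of Theorem 5.* Let $V=\operatorname{diag}(v)$ with $\|v\|=1$, and let $G=\bar S^\top\bar S$. Since $G_{aa}=1$, the error is
$$Z=\|\bar SVD\bar S^\top\|_F^2-1=2\sum_{a<c}v_av_cG_{ac}^2D_{aa}D_{cc}.$$
Lemma 8 gives $\|G_{ac}\|_{L^{4q}}^2\le4q/m$ for $a\ne c$, because $G_{ac}$ is an average of $m$ independent signs. Apply Lemma 8 to $Z$ with $S$ fixed, and then use the triangle inequality in $L^q$:
$$\|Z\|_{L^{2q}}^2\le16q^2\sum_{a<c}v_a^2v_c^2\,\|G_{ac}\|_{L^{4q}}^4\le\frac{128q^4}{m^2}.$$
For $q=\lceil\log(1/\delta)\rceil$ this is at most $(\varepsilon/2)^2$. Hence $\Pr[|Z|>\varepsilon]\le4^{-q}\le\delta$. ∎

*Proof of Theorem 6.* In row $i$, the $n$ entries selected by $v$ are independent signs. For key–value bundles this holds because each entry has its own key. Let $u$ be their sum. Fix $j$ and put $X_i=x_iQ_{ij}$.

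If $v_j=1$, then symmetry, Hölder's inequality and Lemma 8 give
$$\mathbb EX_i=\frac{\mathbb E|u|}n\ge\frac{(\mathbb Eu^2)^{3/2}}{n\,(\mathbb Eu^4)^{1/2}}\ge\frac1{3\sqrt n}\ge\frac{2\tau}m .$$

If $v_j=0$, then $\mathbb EX_i=0$. To see this, average $x_i$ over the tie-breaking sign. The result is an odd function of the selected entries, so it is a linear combination of products of an odd number of them. A single entry is a monomial different from $Q_{ij}$, and a product of three or more has degree at least $3$. All these products are therefore orthogonal to $Q_{ij}$.

In either case, an error at $j$ requires $\sum_iX_i$ to deviate from its mean by at least $\tau$ in one specified direction. Each sign occurs in at most $K$ of the $X_i$. Hoeffding's lemma [Hoe] states that $\mathbb Ee^{t(X-\mathbb EX)}\le e^{t^2/2}$ for $X\in[-1,1]$ and real $t$. Apply Lemma 9 to $g_i=e^{t(X_i-\mathbb EX_i)}$ with $t=\pm\tau/m$. Markov's inequality bounds the error probability by $e^{-\tau^2/(2Km)}\le\delta/N$. Sum over $j$. ∎

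## 6 Bloom Filter Analysis via Collisions

We use a standard Chernoff estimate. Suppose variables $U_t\in[0,1]$ are revealed in order, and their conditional means are bounded by constants with sum $\mu$. Since $2^u\le1+u$ on $[0,1]$, successive conditioning gives $\mathbb E\,2^{\sum_tU_t}\le e^\mu$. Thus
$$\Pr\Big[\sum_tU_t\ge\lambda\Big]\le e^{\mu}2^{-\lambda}.\tag{3}$$

*Proof of Theorem 7, part 1.* Let $X$ and $Y$ be the supports of $v$ and $w$. Throw the balls of $X\cap Y$ first, then those of $X\setminus Y$, then those of $Y\setminus X$. Call a ball *bad* in either of two cases:

- it comes from $X\cap Y$ and lands in an occupied bin;
- it comes from $Y\setminus X$ and lands in a bin holding a ball of $X\setminus Y$.

A bin counts toward $z$ exactly when it holds a ball of $X\cap Y$, or balls of both differences. So $|z-sn|$ is at most the number $F$ of bad balls. Apply (3) with $\mu=s^2(n^2+n_vn_w)/m\le s\varepsilon/8$. This gives $\Pr[F\ge s\varepsilon/2]\le e^{-s\varepsilon/5}\le\delta$.

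We always have $z\le s(n+n_v)\le m/2$, and so $z^2/m\le2\mu$. The inequalities $(1-1/m)^z\ge1-z/m$ and $u\le-\log(1-u)\le u+u^2$, for $0\le u\le1/2$, give $z\le s\,h(z)\le z+z^2/m$. Hence $F<s\varepsilon/2$ implies $s|h(z)-n|\le F+2\mu<s\varepsilon$. ∎

*Proof of Theorem 7, part 2.* The case $v=w$ is trivial, so let $\kappa=\|v-w\|_\infty>0$. The vectors $v'=v-(v\wedge w)$ and $w'=w-(v\wedge w)$ have disjoint supports. Each column of $B$ sums to $s$, so, as in [CUY],
$$\|Bv\wedge Bw\|_1=sn+\|Bv'\wedge Bw'\|_1 .$$
Throw the balls of the symbols in the support of $v'$ first. They occupy at most $sn_v$ bins. For each ball $t$ of a symbol $a$ in the support of $w'$, let $U_t=w'_a/\kappa$ if it lands in one of those bins, and $U_t=0$ otherwise. Then $\|Bv'\wedge Bw'\|_1\le\kappa\sum_tU_t$, and (3) applies with $\mu=s^2n_vn_w/(m\kappa)\le s\varepsilon/(2\kappa)$. Therefore
$$\Pr\big[\|Bv'\wedge Bw'\|_1\ge s\varepsilon\big]\le e^{-s\varepsilon/(6\kappa)}\le\delta .\qquad∎$$
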